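\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bb}{\bm{\beta}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}{Example}

\title{The cepstral Dantzig selector for autoregressive models of unbounded order without a stability margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider conditionally heteroskedastic autoregressions of infinite order, observed from their start, whose coefficients satisfy only $\sum_j|\alpha_j|\le1$.
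This class contains critical processes, long memory processes and processes with a diverging number of unit roots.
We introduce a Dantzig selector which constrains the Fourier coefficients of a damped log-periodogram instead of the least squares score.
For integer-valued autoregressive models with unknown reproduction laws and an unknown time-varying immigration mean, it estimates all coefficients up to lag $n/\log n$ simultaneously at the rate $n^{-1/2}$, up to logarithmic factors, and it is consistent up to lag $(1-\epsilon)n$.
No sparsity, order bound, stability margin, mixing condition or restricted eigenvalue condition is assumed, and a variant runs in almost linear time.
The main tool is a new equidistribution theorem for the log-periodogram of a martingale difference sequence.
For Gaussian noise, we also obtain asymptotic normality uniformly over a large class of non-explosive models of infinite order, and show that no uniformly consistent estimator exists if only a stationary stretch is observed.
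\end{abstract}

\section{Introduction}\label{sec:intro}
The Lasso of \citet{tib} and the Dantzig selector of \citet{ct} are standard tools for models with many parameters.
Their analysis rests on two properties: the score is uniformly small at the true value, and the Hessian is non-degenerate on a cone of almost sparse vectors; see \citet{brt}.
For time series, both are usually derived from stability and mixing.
In this paper, we show that autoregressions of large order admit a Dantzig selector which needs neither.

To explain the idea, take the model
\[
X_t=\sum_{j=1}^{t-1}\alpha_jX_{t-j}+u_t,\qquad t\ge1,
\]
with a martingale difference sequence $\{u_t\}$, and put $a(z)=1-\sum_j\alpha_jz^j$.
The generating functions $X(z)=\sum_tX_tz^t$ and $u(z)=\sum_tu_tz^t$ satisfy
\begin{equation}\label{idea}
\log|X(z)|^2=-\log|a(z)|^2+\log|u(z)|^2 .
\end{equation}
On a circle at a distance of order $(\log n)/n$ inside the unit circle, $n$ observations essentially determine the left-hand side.
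The last term involves the noise only, however close to zero $a$ may be.
If its non-constant Fourier coefficients are small, we obtain an estimator of the cepstrum, that is, of the Taylor coefficients of $-\log a$.
Two problems remain.
We have to control the logarithm of an unsmoothed periodogram when the variance of the noise depends on the past and does not stabilize.
We also have to return from $n$ noisy cepstral coefficients to the $\alpha_j$ without accumulating their errors.

In Section \ref{sec:inar}, we treat integer-valued autoregressive (INAR) models.
Our starting point is \citet{ft}, who study the Dantzig selector for a stationary INAR$(p)$ model with $s$ non-zero coefficients.
They assume $\sum_j\alpha_j<1$, a lower bound on a restricted eigenvalue type factor, $ps\log p=o(n)$ and $s=O(n^\zeta)$ with $\zeta<2/11$.
Their $l_\infty$ error bound is of larger order than $\sqrt{ps\log p/n}$.
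One of their motivations is the approximation of Hawkes processes by INAR models due to \citet{kir}.
Hawkes processes fitted to financial data are, however, nearly critical and have power law kernels \citep{hbb,jr}, so that neither a finite order nor a stability margin is available.

Other previous works have similar restrictions.
For stable processes, \citet{berk} and \citet{hk} analyze long autoregressions of order $o(\sqrt n)$, and \citet{bm}, \citet{kaz} and \citet{wlt} obtain sparse rates which depend on spectral bounds or mixing coefficients.
Unit roots are allowed at a fixed order by \citet{cw} and, for INAR processes, by \citet{bip}; see \citet{mik} and \citet{alz} for uniform inference.
\citet{pos} and \citet{isy} approximate a fixed fractional or integrated process by autoregressions of slowly growing order.
The bounds of \citet{sim} avoid mixing, but grow with the full dimension.
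Moreover, least squares with many weakly exogenous regressors can have a first order bias \citep{ms}.
We know of no earlier rate which is uniform both in the order and up to the boundary $\sum_j\alpha_j=1$.

Estimation through the logarithm of the spectrum is classical; see \citet{blo} and \citet{bha}.
Exponential weighting is used in homomorphic deconvolution \citep{os}, and cepstrum thresholding was proposed by \citet{ss}.
Nonlinear functionals of the periodogram of an i.i.d.\ sequence are studied by \citet{fs} through Edgeworth expansions, which do not apply to the noise of a critical INAR process.

This paper makes three contributions.
First, for INAR$(\infty)$ processes, we construct an estimator such that, with probability at least $1-n^{-2}$,
\begin{equation}\label{headline}
|\hat\alpha_k-\alpha_k|\le 8(\log n)^6\,n^{-\frac12(1-k/n)},\qquad k=1,\ldots,n,
\end{equation}
for large $n$, uniformly over the whole set $\{\alpha_j\ge0,\ \sum_{j\ge1}\alpha_j\le1\}$ (Theorem \ref{thm:inar}).
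For $k\le n/\log n$, this is the parametric rate up to logarithms, although there are as many unknown coefficients as observations.
Second, we solve the two problems above for general linear autoregressions.
Theorem \ref{thm:log} bounds the Fourier coefficients of the log-periodogram of a martingale difference sequence without any ergodicity.
Lemma \ref{lem:inverse} replaces the restricted eigenvalue condition by a deterministic inequality with constant $4$.
Finally, for Gaussian noise, we obtain confidence intervals which are uniformly valid in the order and in the roots, and we show that some restriction on the unobserved past is necessary.

Section \ref{sec:general} defines the estimators and gives the general error bounds.
Sections \ref{sec:inar} and \ref{sec:gauss} deal with INAR models and Gaussian models, respectively.
The longer proofs are collected in Section \ref{sec:proof}.

Throughout, $n\ge55$ and $L=\log n$, so that $L>4$.
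We write $\|\cdot\|_q$ for the $l_q$ norm.
A vector $\bm v\in\mathbb R^n$ is identified with the polynomial $\sum_{k=1}^nv_kz^k$.
Products, powers, exponentials and logarithms of such objects are taken as power series modulo $z^{n+1}$, and norms refer to coefficients.
Thus $\|\bm{vw}\|_q\le\|\bm v\|_1\|\bm w\|_q$.
Let $\mathbb T_n$ be the set of the $4n$ multiples of $2\pi/(4n)$ in $(-\pi,\pi]$.
We write $\av{g}$ for the average of $g$ over $\mathbb T_n$, and $\chi_k(\omega)=e^{-\I k\omega}$.
Euler's constant is $\gamma$.
Positive constants $C$ and $c$ may change from line to line.

\section{The cepstral Dantzig selector for linear autoregressive models}\label{sec:general}
On a filtered probability space, we consider the model
\begin{equation}\label{model}
X_t=f_t+\sum_{j=1}^{t-1}\alpha_jX_{t-j}+u_t,\qquad t=1,\ldots,n,
\end{equation}
where $\{u_t\}$ is a real $\{\F_t\}$-martingale difference sequence with finite fourth moments, and $\sigma_t^2=\E[u_t^2|\F_{t-1}]$.
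The input $\{f_t\}$ is $\F_0$-measurable.
It contains the intercept and the direct effect of the past, if there is any.
Both $\{f_t\}$ and the conditional laws of the noise are unknown, and everything may depend on $n$.

Given constants $A\ge1$ and $B\ge1/2$, put
\[
r=n^{-B/n},\qquad z=re^{\I\omega},\qquad x(z)=\sum_{t=1}^nX_tz^t .
\]
Note that $1-r\ge1/n$.
We define the empirical cepstrum $\hat\bc\in\mathbb R^n$ by
\[
\hat c_k:=\big\langle\log\big(|x(z)|^2+n^{-2A}\big)\chi_k\big\rangle,\qquad k=1,\ldots,n .
\]
We estimate the damped coefficients $\bt_0=(r^k\alpha_k)_{1\le k\le n}$.
Writing $\bc(\bt):=-\log(1-\bt)\in\mathbb R^n$, we define the cepstral Dantzig selector by
\[
\hat\bt\in\mathop{\rm arg\,min}_{\bt\in\mathcal C_n}\|\bt\|_1,\qquad
\mathcal C_n:=\{\bt\in\mathbb R^n:\|\hat\bc-\bc(\bt)\|_\infty\le\lambda_n\},
\]
where $\lambda_n>0$.
The set $\mathcal C_n$ is closed and contains $\bar\bt:=1-\exp(-\hat\bc)$, so a minimizer exists.
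We put
\[
\hat\alpha_k:=r^{-k}\hat\theta_k,\qquad \hat T_n:=\{k:|\hat\theta_k|>8\lambda_n\},\qquad T_0:=\{k\le n:\alpha_k\neq0\}.
\]

\begin{assumption}\label{ass:filter}
One of the following holds for $a(z)=1-\sum_{j\ge1}\alpha_jz^j$.
\begin{itemize}
\item[(a)] $\sum_j|\alpha_j|\le1$, $A=2$ and $B\ge1/2$.
\item[(b)] The function $a$ is analytic in the open unit disc, $B\ge2A+3$, and
\begin{equation}\label{polybound}
n^{-A}\le|a(w)|\le n^A\qquad\text{for }|w|\le e^{-1/n}.
\end{equation}
\end{itemize}
\end{assumption}
Condition (a) also implies \eqref{polybound}, since then $1-|w|\le|a(w)|\le2$.
Condition (b) allows any product $\prod_ia_i^{d_i}$ of filters of type (a) with real exponents such that $2\sum_i|d_i|\le A$.
This includes multiple, seasonal and fractional unit roots, as well as unit roots of a moving average part.

For deterministic numbers $1\le b\le n^A$ and $m>0$, define the event
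\[
\mathcal E(b,m):=\Big\{|u_t|\le b\text{ and }\E[u_t^4|\F_{t-1}]\le b^2\sigma_t^2\text{ for all }t\le n,\quad\sum_{t=1}^nr^{2t}u_t^2\ge mb^2\Big\}.
\]
The number $m$ is an effective sample size.
For example, for i.i.d.\ Gaussian noise, this event has probability tending to one with $b\asymp\sqrt L$ and $m\asymp n/L^2$.
Write $1/a(z)=\sum_{j\ge0}\psi_jz^j$, and let $x^f_t=\sum_{j=1}^t\psi_{t-j}f_j$ be the solution to \eqref{model} without noise.
We measure the effect of the input by
\[
D(f):=\Big\langle\log\Big(1+\frac{|a(z)x^f(z)|^2}{mb^2}\Big)\Big\rangle,\qquad x^f(z)=\sum_{t=1}^nx_t^fz^t .
\]

\begin{thm}\label{thm:cep}
Let Assumption \ref{ass:filter} hold.
There is a constant $C$ depending only on $A$ such that
\[
\Prob\Big(\mathcal E(b,m)\cap\Big\{\|\hat\bc-\bc(\bt_0)\|_\infty>\frac{CL^3}{\sqrt m}+2D(f)\Big\}\Big)\le n^{-4}.
\]
\end{thm}

\begin{lem}\label{lem:input}
Under Assumption \ref{ass:filter}, we have $D(f+f')\le2D(f)+2D(f')$ and
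\[
D(f)\le\frac{4}{mb^2}\sum_{t=1}^nf_t^2,\qquad
D(f)\le\frac{4}{b\sqrt m}\Big(2\sum_{t=1}^n|f_t-f_{t-1}|+n^{-B}|x_n^f|\max_{|z|=r}|a(z)|\Big),
\]
where $f_0=0$.
\end{lem}
Both results are proved in Subsection \ref{subsec:pf2}.
The next lemma takes the place of a matrix condition.

\begin{lem}\label{lem:inverse}
Let $\|\bt\|_1\le1$ and $\|\bt'\|_1\le1$.
Then $\|1-(1-\bt)^s\|_1\le1$ for $0\le s\le1$, and
\[
\|\bt-\bt'\|_q\le4\|\bc(\bt)-\bc(\bt')\|_q,\qquad1\le q\le\infty .
\]
\end{lem}
\begin{proof}
We have $1-(1-\bt)^s=\sum_{j\ge1}|\binom sj|\bt^j$ and $\sum_{j\ge1}|\binom sj|\le1$, which gives the first claim.
For any $\bc,\bc'\in\mathbb R^n$, differentiation in $s$ shows that
\begin{equation}\label{duhamel}
e^{-\bc'}-e^{-\bc}=(\bc-\bc')\int_0^1e^{-(1-s)\bc-s\bc'}\,ds .
\end{equation}
For $\bc=\bc(\bt)$ and $\bc'=\bc(\bt')$, the left-hand side is $\bt-\bt'$.
The integrand is $(1-\bt)^{1-s}(1-\bt')^s$, whose $l_1$ norm is at most $4$.
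\end{proof}

Let $\mathcal G_n:=\{\|\hat\bc-\bc(\bt_0)\|_\infty\le\lambda_n\}$.
Theorem \ref{thm:cep} controls the probability of this event.

\begin{thm}\label{thm:ds}
Let Assumption \ref{ass:filter}-(a) hold.
On $\mathcal G_n$, it holds that
\[
\|\hat\bt-\bt_0\|_\infty\le8\lambda_n,\qquad
\|\hat\bt-\bt_0\|_1\le2\sum_{k=1}^n\min\{8\lambda_n,|\theta_{0k}|\},
\]
and $\{k:|\theta_{0k}|>16\lambda_n\}\subset\hat T_n\subset T_0$.
\end{thm}
\begin{proof}
Since $\bt_0\in\mathcal C_n$, we have $\|\hat\bt\|_1\le\|\bt_0\|_1\le1$ and $\|\bc(\hat\bt)-\bc(\bt_0)\|_\infty\le2\lambda_n$.
Lemma \ref{lem:inverse} gives the first bound, and the inclusions follow from it.
With $\bm v=\hat\bt-\bt_0$, the second bound follows from
\[
0\ge\sum_k\big(|\theta_{0k}+v_k|-|\theta_{0k}|\big)\ge\sum_k\big(|v_k|-2\min\{|v_k|,|\theta_{0k}|\}\big).\qedhere
\]
\end{proof}

The set $\mathcal C_n$ is not convex in general.
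We therefore give a second estimator, which computes $\exp(-\bc)$ by scaling and squaring and removes the noise after each squaring.
Let $\mathcal S_\lambda(\bm y)$ be the minimizer of $\|\bm v\|_1$ subject to $\|\bm y-\bm v\|_\infty\le\lambda$, that is, coordinatewise soft thresholding.
Put $J=\lceil\log_2L\rceil$ and $\lambda^{(i)}=6\cdot2^{-J}8^i\lambda_n$, and define
\[
\bm y_0=1-\exp\{-2^{-J}\mathcal S_{\lambda_n}(\hat\bc)\},\qquad
\tilde\bb_i=\mathcal S_{\lambda^{(i)}}(\bm y_i),\qquad
\bm y_{i+1}=2\tilde\bb_i-\tilde\bb_i^2,\qquad \tilde\bt:=\tilde\bb_J .
\]
With the fast Fourier transform and the power series exponentiation of \citet{bre}, $\tilde\bt$ is computed from the data in $O(n\log n\log\log n)$ operations.

\begin{thm}\label{thm:fast}
Let Assumption \ref{ass:filter}-(a) hold.
On $\mathcal G_n$, it holds that
\[
|\tilde\theta_k-\theta_{0k}|\le\min\{|\theta_{0k}|,\,48L^2\lambda_n\},\qquad k=1,\ldots,n .
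\]
\end{thm}
\begin{proof}
We use a well-known property of soft thresholding \citep{don}: if $\|\bm y-\bm v\|_\infty\le\lambda$, then $\mathcal S_\lambda(\bm y)_k$ lies between $0$ and $v_k$, at a distance at most $2\lambda$ from $v_k$.
Put $\bb_i=1-(1-\bt_0)^{2^{i-J}}$ for $0\le i\le J$.
Then $\bb_{i+1}=2\bb_i-\bb_i^2$, $\bb_J=\bt_0$, and $\|\bb_i\|_1\le1$ by Lemma \ref{lem:inverse}.
We show by induction that $\|\bm y_i-\bb_i\|_\infty\le\lambda^{(i)}$.

Since $\|\bt_0\|_1\le r$, we have
$\|\mathcal S_{\lambda_n}(\hat\bc)\|_1\le\|\bc(\bt_0)\|_1\le-\log(1-r)\le2^J$.
Hence \eqref{duhamel} yields $\|\bm y_0-\bb_0\|_\infty\le2e2^{-J}\lambda_n\le\lambda^{(0)}$.
If the claim holds for $i$, then $\|\tilde\bb_i\|_1\le1$ and
\[
\|\bm y_{i+1}-\bb_{i+1}\|_\infty\le\|2-\tilde\bb_i-\bb_i\|_1\|\tilde\bb_i-\bb_i\|_\infty\le8\lambda^{(i)}=\lambda^{(i+1)}.
\]
It remains to note that $2\lambda^{(J)}=12\cdot4^J\lambda_n\le48L^2\lambda_n$.
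\end{proof}

\begin{rem}\label{rem:plugin}
Outside the $l_1$ ball, we can use $\bar\bt=1-\exp(-\hat\bc)$.
With $\bm\eta=\hat\bc-\bc(\bt_0)$, we have
\begin{equation}\label{plugin}
\bar\bt-\bt_0=(1-\bt_0)(1-e^{-\bm\eta}).
\end{equation}
On $\mathcal G_n$, the first $k\le1/\lambda_n$ coordinates of $\bm\eta$ have $l_1$ norm at most one.
Reading \eqref{plugin} modulo $z^{k+1}$, we obtain $|\bar\theta_k-\theta_{0k}|\le2\lambda_n(1+\sum_{j<k}|\alpha_j|)$ for these $k$.
\end{rem}

\section{Applications to integer-valued time series models}\label{sec:inar}
\subsection{Integer-valued autoregressive models of infinite order}
Let $\{X_t\}$ be a non-negative adapted process such that
\[
\nu_t:=\E[X_t|\F_{t-1}]=\mu_t+\sum_{j\ge1}\alpha_jX_{t-j},\qquad t=1,\ldots,n,
\]
and put $u_t=X_t-\nu_t$.
We observe $X_1,\ldots,X_n$ only.
This is the model \eqref{model} with $f_t=\mu_t+\pi_t$, where $\pi_t=\sum_{j\ge t}\alpha_jX_{t-j}$.

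\begin{assumption}\label{ass:inar}
The following conditions hold with a constant $\kappa\ge1$.
\begin{itemize}
\item[(i)] $\alpha_j\ge0$ for all $j$, and $\sum_{j\ge1}\alpha_j\le1$.
\item[(ii)] The $\mu_t$ are deterministic, $1/\kappa\le\mu_t\le\kappa$, and $\sum_{t=2}^n|\mu_t-\mu_{t-1}|\le\kappa$.
\item[(iii)] $\sigma_t^2\ge\nu_t/\kappa$, and $\E[e^{yu_t}|\F_{t-1}]\le\exp(\kappa y^2\nu_t)$ for $|y|\le1/\kappa$.
\item[(iv)] Either $X_t=0$ for all $t\le0$, or else $\alpha_j=0$ for $j>\sqrt n$ and $X_t\le\kappa L$ for $-\sqrt n<t\le0$.
\end{itemize}
\end{assumption}
The inequalities in (iii) are preserved by independent sums.
They therefore hold for the INAR model $X_t=\sum_j\alpha_j\circ X_{t-j}+\epsilon_t$ as soon as each counting variable and each $\epsilon_t$ satisfy them, with $\nu_t$ replaced by their own mean.
This covers Poisson and geometric reproduction, and Bernoulli thinning with $\max_j\alpha_j\le1-1/\kappa$.
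The law may differ from lag to lag.
The empty start in (iv) is the usual one for unstable models.
The second alternative accommodates, conditionally on the past, the stationary sampling scheme of \citet{ft}, where the true order is $o(\sqrt n)$ and the marginal law is sub-exponential.

In this section, we take $A=2$ and $B=1/2$.

\begin{prop}\label{prop:inar}
Let Assumption \ref{ass:inar} hold.
There are $n_0$ and $c>0$, depending only on $\kappa$, such that the following holds for $n\ge n_0$ and $m=cn/L^5$.
For some deterministic $b\in[1,n^2]$,
\[
\Prob(\mathcal E(b,m))\ge1-5n^{-3}\qquad\text{and}\qquad D(f)\le c^{-1}L^5/\sqrt n .
\]
\end{prop}
The proof is given in Subsection \ref{subsec:pf3}.
We can now state the main result.

\begin{thm}\label{thm:inar}
Let Assumption \ref{ass:inar} hold, and let $\lambda_n=L^6/\sqrt n$.
There is $n_0$ depending only on $\kappa$ such that, for $n\ge n_0$, the following hold together with probability at least $1-n^{-2}$.
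\begin{itemize}
\item[(i)] The bound \eqref{headline} holds. In particular,
\[
\max_{k\le n/L}|\hat\alpha_k-\alpha_k|\le\frac{14L^6}{\sqrt n}.
\]
\item[(ii)] With $s=|T_0|$ and a universal constant $C$,
\[
\sum_{k\le n/L}(\hat\alpha_k-\alpha_k)^2\le C\min\Big\{\frac{sL^{12}}{n},\frac{L^6}{\sqrt n}\Big\}.
\]
\item[(iii)] The set $\hat T_n$ is contained in $T_0$, and it contains every $k\le n$ with $\alpha_k>16L^6n^{-(1-k/n)/2}$.
\item[(iv)] The fast estimator $\tilde\alpha_k=r^{-k}\tilde\theta_k$ satisfies $|\tilde\alpha_k-\alpha_k|\le\min\{\alpha_k,48L^8n^{-(1-k/n)/2}\}$ for all $k\le n$.
\end{itemize}
\end{thm}
\begin{proof}
By Theorem \ref{thm:cep} and Proposition \ref{prop:inar}, we have $\|\hat\bc-\bc(\bt_0)\|_\infty\le C_\kappa L^{11/2}/\sqrt n$ with probability at least $1-n^{-2}$.
This bound is below $\lambda_n$ for large $n$.
Now apply Theorems \ref{thm:ds} and \ref{thm:fast}, using $r^{-k}=n^{k/(2n)}$ and $\|\bm v\|_2^2\le\|\bm v\|_1\|\bm v\|_\infty$.
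\end{proof}

\begin{rem}
\begin{itemize}
\item[(i)] The exponent $1/2$ is optimal, even for a single unknown coefficient.
In the Poisson model with an empty start and $\mu_t=1$, compare $\bm\alpha=\bm0$ with the sequence whose only non-zero entry is $\alpha_k=n^{-1/2}$.
Since $y-\log(1+y)\le y^2/2$ for $y\ge0$, the Kullback--Leibler divergence of the first law from the second is at most one.
By Pinsker's inequality, every estimator errs by at least $1/(2\sqrt n)$ with probability at least $1/8$ under one of them.
We have not optimized the powers of $L$, and our choice of $\lambda_n$ is an asymptotic one.
\item[(ii)] If all non-zero coefficients exceed the level in Theorem \ref{thm:inar}-(iii), then $\hat T_n=T_0$.
A second step computed on $\hat T_n$, such as the weighted least squares step of \citet{ft}, then coincides with its oracle version with probability at least $1-n^{-2}$.
\end{itemize}
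\end{rem}

\subsection{Examples: Critical and nearly critical models}
The same estimator, with the same $\lambda_n$ and $n_0$, covers the following Poisson models with an empty start.

\begin{eg}
Let $\alpha_j=\rho_nj^{-1-d}/\sum_{i\ge1}i^{-1-d}$ with $0<d<1$, where $\rho_n\le1$ tends to one at any speed.
This is the discrete counterpart of the heavy tailed nearly unstable Hawkes process of \citet{jr}.
\end{eg}
\begin{eg}
Let $\alpha_{q_n}=1$, where $q_n\to\infty$.
Then $a$ has $q_n$ unit roots, and the process consists of $q_n$ interlaced critical branching processes with immigration.
Its conditional variance has a random seasonal pattern which grows with time.
\end{eg}

\section{Applications to Gaussian models}\label{sec:gauss}
\subsection{Uniform asymptotic normality}
By \eqref{idea}, the error of $\hat\bc$ is essentially a function of the noise alone.
For Gaussian noise, this yields a pivot.
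Put $\bar\alpha_k=r^{-k}\bar\theta_k$, with $\bar\bt$ as in Remark \ref{rem:plugin}.

\begin{thm}\label{thm:clt}
Fix $A$, $B$, $k\ge1$ and $\sigma>0$.
Let $f_t=0$, and let the $u_t$ be i.i.d.\ $\mathcal N(0,\sigma^2)$.
For every sequence of filters $a=a_n$ satisfying Assumption \ref{ass:filter}-(b), it holds that
\[
\sqrt{\frac{n}{BL}}\;\frac{\bar\alpha_k-\alpha_k}{(1+\sum_{j<k}\bar\alpha_j^2)^{1/2}}\to^d\mathcal N\big(0,\,4(1-\log2)\big),\qquad n\to\infty .
\]
\end{thm}
The proof is in Subsection \ref{subsec:pf4}.
Since the sequence $a_n$ is arbitrary, the resulting confidence intervals are asymptotically exact uniformly over the class.
We do not know whether the factor $L$ in the variance is necessary, and we have not obtained a limit law for non-Gaussian noise.

\subsection{The role of the initial condition}
When the order is unrestricted, Theorem \ref{thm:inar} requires that the process be observed from its start.
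For linear autoregressions, a condition of this kind cannot be dropped, even for sparse and very stable models.

\begin{prop}\label{prop:lower}
Let $\mathcal P_n$ be the class of centered stationary Gaussian autoregressions of order at most $n+\lceil L\rceil+1$, with noise variance in $[1,2]$, $\alpha_j\ge0$, $\sum_j\alpha_j\le1/2$ and at most two non-zero coefficients.
For every sequence of estimators $\check\alpha_1$ based on $X_1,\ldots,X_n$,
\[
\liminf_{n\to\infty}\sup_{\Prob\in\mathcal P_n}\Prob\big(|\check\alpha_1-\alpha_1|\ge1/30\big)\ge1/2 .
\]
\end{prop}
\begin{proof}
Let $l=n+\lceil L\rceil$, and consider $X_t=(X_{t-l}+X_{t-l-1})/4+u_t$ with unit noise variance.
Put $w=e^{\I l\omega}(1+e^{\I\omega})/4$.
The autocovariances are the Fourier coefficients of
\[
\frac1{|1-w|^2}=g(\omega)\Big\{1+\sum_{i\ge1}(w^i+\bar w^i)\Big\},\qquad g(\omega)=\frac1{1-|w|^2}=\frac8{7-\cos\omega}\ge1 .
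\]
The Fourier coefficients of $g$ are the autocovariances of the AR(1) process with coefficient $\phi=7-4\sqrt3\in(1/15,e^{-2})$ and noise variance $16\phi\in[1,2]$.
Those of $w^i$ are supported on $[l,\infty)$ and have $l_1$ norm $2^{-i}$.
Hence the two $n\times n$ covariance matrices differ entrywise by $O(\phi^{l-n})=O(n^{-2})$, and so by $O(1/n)$ in Frobenius norm.
The second matrix dominates the identity, so the total variation distance of the two laws tends to zero.
Their first coefficients are $0$ and $\phi$.
\end{proof}

\section{Proofs}\label{sec:proof}
\subsection{A martingale inequality and a square function inequality}
For real martingale differences $d_1,\ldots,d_n$ with finite fourth moments, we write $s_t=\E[d_t^2|\F_{t-1}]$ and $Q_t=\sum_{j\le t}d_j^2$.
We will work on the event
\[
\mathcal B:=\{|d_t|\le1\text{ and }\E[d_t^4|\F_{t-1}]\le s_t\text{ for all }t\le n\},
\]
on which $s_t\le1$ by Jensen's inequality.
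The first lemma is a form of the self-normalized inequality of \citet{bt}.
Its constants are universal.

\begin{lem}\label{lem:mart}
\begin{itemize}
\item[(i)] Let $\xi_1,\ldots,\xi_n$ be square integrable complex martingale differences, and let $W=\sum_t(|\xi_t|^2+\E[|\xi_t|^2|\F_{t-1}])$.
Outside an event of probability at most $n^{-10}$, the inequality $W\le n^2$ implies $|\sum_t\xi_t|^2\le CL(W+n^{-10})$.
\item[(ii)] Let $I\subset\{1,\ldots,n\}$ be fixed.
On $\mathcal B$, outside an event of probability at most $n^{-10}$, we have $\sum_{t\in I}s_t\le C(\sum_{t\in I}d_t^2+L)$.
\end{itemize}
\end{lem}
\begin{proof}
For real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$.
Hence $\E\exp(y\sum_t\xi_t-y^2W/2)\le1$ when the $\xi_t$ are real.
Applying this to real and imaginary parts gives
\[
\Prob\Big(\Big|\sum_t\xi_t\Big|^2>52Lw,\ W\le w\Big)\le4n^{-13},\qquad w>0 .
\]
A union bound over the values $w=2^in^{-10}\le2n^2$, $i\ge0$, proves (i).
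For (ii), take $\xi_t=(s_t-d_t^2)1_{\{t\in I\}}$.
On $\mathcal B$, we have $W\le q+2v$, where $q=\sum_Id_t^2$ and $v=\sum_Is_t$.
Thus $(v-q)^2\le CL(q+2v+1)$, which gives the claim.
\end{proof}

The second lemma is a Bessel inequality for a slowly changing function.
Its proof is the dyadic argument of Rademacher and Menshov.

\begin{lem}\label{lem:rm}
Let $I$ be an interval of at most $n$ integers.
Let $H_j$ and $\varphi_j$, $j\in I$, be complex functions on $\mathbb T_n$, where the $\varphi_j$ are orthonormal.
Suppose that, for some $w_p\ge0$ with $\sum_{p\in I}w_p\le\Lambda$,
\[
\av{|H_j|^2}\le\Lambda,\qquad\av{|H_j-H_i|^2}\le\sum_{i\le p<j}w_p\qquad(i\le j).
\]
Then $\sum_{j\in I}|\av{H_j\varphi_j}|^2\le CL^2\Lambda$.
\end{lem}
\begin{proof}
We may assume that $I$ starts at $0$.
With $j(h)=2^h\lfloor j/2^h\rfloor$, write
\[
H_j=H_0+\sum_{0\le h<\lceil\log_2n\rceil}(H_{j(h)}-H_{j(h+1)}).
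\]
Fix $h$ and a dyadic block of length $2^{h+1}$.
The difference $H_{j(h)}-H_{j(h+1)}$ vanishes for $j$ in the first half of the block.
On the second half it is one fixed function, whose squared norm is at most the sum of the $w_p$ over the first half.
Bessel's inequality in each block gives $\sum_j|\av{(H_{j(h)}-H_{j(h+1)})\varphi_j}|^2\le\Lambda$.
The same bound holds for $H_0$, and Minkowski's inequality completes the proof.
\end{proof}

\subsection{The log-periodogram of a martingale difference sequence}
Let $M_0$ be an $\F_0$-measurable complex function on $\mathbb T_n$, and put
\[
M_t(\omega)=M_0(\omega)+\sum_{j=1}^td_je^{\I j\omega}.
\]
We show that the values of $M_t-M_0$ over the frequencies behave like a complex Gaussian sample, on a single path.
Let
\[
\Phi_\tau(w)=\tau^{-1}e^{-|w|^2/\tau},\qquad w\in\mathbb C,\ \tau>0 .
\]
With the Wirtinger derivatives $\partial$ and $\bar\partial$ in $w$, it satisfies the heat equation $\partial_\tau\Phi_\tau=\partial\bar\partial\Phi_\tau$.
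We use Lindeberg's method with a random variance clock, as in \citet{bol}.
The increments $d_je^{\I j\omega}$ are not isotropic, and their sizes depend on the past in an arbitrary way.
The resulting errors are Fourier coefficients at distinct frequencies, so Lemma \ref{lem:rm} controls them.

\begin{prop}\label{prop:heat}
There is a universal constant $K\ge4$ with the following property.
Call $(t,\tau)$ admissible if $0\le t\le n$ and $\tau\ge KL^2\sqrt{\tau+Q_t}>0$.
On $\mathcal B$, outside an event of probability at most $13n^{-5}$, every admissible pair satisfies
\begin{equation}\label{density}
\av{\Phi_\tau(M_t)}\le\frac2{\tau+Q_t},
\end{equation}
and, if $\tau\le n^3$, also
\begin{equation}\label{heat}
\max_{k\in\mathbb Z}\big|\av{\Phi_\tau(M_t)\chi_k}-\av{\Phi_{\tau+Q_t}(M_0)\chi_k}\big|\le\frac{KL^2}{\tau\sqrt{\tau+Q_t}} .
\end{equation}
\end{prop}
\begin{proof}
All constants $C$ in this proof are universal and do not depend on $K\ge4$.

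\emph{Step 1: the exceptional event.}
For integers $1\le T\le2n^3$ and $k$ modulo $4n$, define the predictable coefficients
\[
G_j^{T,k}=\big\langle2\,\mathrm{Re}\{e^{\I j\omega}\partial\Phi_{T-Q_{j-1}}(M_{j-1})\}\chi_k\big\rangle
\]
if $T-Q_{j-1}\ge1$, and $G_j^{T,k}=0$ otherwise.
They are bounded by $2$.
Put $w_p=d_p^2+s_p+1/n$.
We apply Lemma \ref{lem:mart} at most $13n^5$ times.
On $\mathcal B$, outside an event of the stated probability, we obtain, for all non-empty intervals $I$ and all $\omega,T,k,t$,
\begin{gather}
\Big|\sum_{p\in I}d_pe^{\I p\omega}\Big|^2\le CL\sum_{p\in I}w_p,\qquad\sum_{p\in I}w_p\le C\Big(\sum_{p\in I}d_p^2+L\Big),\label{incr}\\
\Big|\sum_{j\le t}d_jG_j^{T,k}\Big|^2\le CL\Big(\sum_{j\le t}|G_j^{T,k}|^2+n^{-10}\Big).\label{first}
\end{gather}
The rest of the proof is deterministic.

\emph{Step 2: the induction.}
For an admissible pair, \eqref{heat} with $k=0$ implies \eqref{density}, because $\Phi_\tau\le1/\tau$.
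For $\tau>n^3$, \eqref{density} holds because $Q_t\le n$.
Both claims are trivial for $t=0$.
Let $t\ge1$, and assume \eqref{density} at all earlier times.
It suffices to prove \eqref{heat} for an admissible $(t,\tau)$ with $\tau\le n^3$.
Note that $\tau\ge16L^4$.

Put $T=\lceil\tau+Q_t\rceil$ and $\tau_j=T-Q_j$ for $0\le j\le t$.
Then $\tau\le\tau_t<\tau+1$.
We have $|\partial_\tau\Phi_\tau|\le C\tau^{-2}$ and $\tau\ge\sqrt{\tau+Q_t}$, so the rounding changes the left-hand side of \eqref{heat} by at most $C/(\tau\sqrt{\tau+Q_t})$.
It is therefore enough to show that
\begin{equation}\label{goal}
\big|\av{\{\Phi_{\tau_t}(M_t)-\Phi_{\tau_0}(M_0)\}\chi_k}\big|\le\frac{CL^2}{\tau\sqrt T},
\end{equation}
and then to choose $K$ larger than the resulting universal constant.

For $\rho\in\{\tau,2\tau,4\tau,\ldots\}$, let $I_\rho=\{1\le j\le t:\rho\le\tau_{j-1}<2\rho\}$.
These intervals partition $\{1,\ldots,t\}$, and $\rho\le T$ if $I_\rho$ is not empty.
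By construction and by \eqref{incr},
\begin{equation}\label{stage}
\sum_{j\in I_\rho}d_j^2\le\rho+1,\qquad\sum_{j\in I_\rho}w_j\le C\rho .
\end{equation}
For $j\in I_\rho$, put $P_j=\Phi_{8\rho}(M_{j-1})$.
The pair $(j-1,8\rho)$ is admissible, since $y/\sqrt{y+Q}$ increases in $y$ and decreases in $Q$.
Moreover, $8\rho+Q_{j-1}\ge T$.
The induction hypothesis and $P_j\le1/(8\rho)$ give
\begin{equation}\label{envelope}
\av{P_j}\le2/T,\qquad\av{P_j^2}\le1/(\rho T).
\end{equation}
We also use the following elementary bound, where $\nabla^l$ is any derivative of order $l$ in $w$ and $i,l\le3$:
\begin{equation}\label{deriv}
|\partial_y^i\nabla^l\Phi_y(w')|\le C\rho^{-i-l/2}\Phi_{8\rho}(w)\qquad\text{if }\rho/2\le y\le2\rho,\ |w'-w|\le\sqrt\rho .
\end{equation}
Indeed, the left-hand side is at most $C\rho^{-1-i-l/2}e^{-|w'|^2/(4\rho)}$, and $|w|^2\le2|w'|^2+2\rho$.

\emph{Step 3: expansion.}
Put $H_j^{(l)}=\partial^l\Phi_{\tau_{j-1}}(M_{j-1})$ for $l=1,2$.
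Since $\tau_j=\tau_{j-1}-d_j^2$, the heat equation cancels the term $d_j^2\partial\bar\partial\Phi$ in Taylor's formula.
By \eqref{deriv}, we obtain, for $j\in I_\rho$,
\begin{equation}\label{taylor}
\Phi_{\tau_j}(M_j)-\Phi_{\tau_{j-1}}(M_{j-1})
=2d_j\mathrm{Re}\{e^{\I j\omega}H_j^{(1)}\}+d_j^2\mathrm{Re}\{e^{2\I j\omega}H_j^{(2)}\}+R_j,
\end{equation}
where $|R_j|\le Cd_j^2\rho^{-3/2}P_j$.
By \eqref{stage} and \eqref{envelope},
\begin{equation}\label{third}
\sum_{j\in I_\rho}\av{|R_j|}\le\frac C{\sqrt\rho\,T}\le\frac C{\rho\sqrt T}.
\end{equation}

\emph{Step 4: the two oscillating terms.}
For $i<j$ in $I_\rho$, we claim that
\[
|H_j^{(l)}-H_i^{(l)}|^2\le C\rho^{-l-1}\big(|M_{j-1}-M_{i-1}|^2+Q_{j-1}-Q_{i-1}\big)(P_i+P_j)^2 .
\]
If $|M_{j-1}-M_{i-1}|\le\sqrt\rho$, this follows from the mean value inequality, \eqref{deriv} and $Q_{j-1}-Q_{i-1}\le\rho$.
Otherwise, it follows from $|H_p^{(l)}|\le C\rho^{-l/2}P_p$ for $p=i,j$.
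By \eqref{incr} and \eqref{envelope}, we deduce that
\[
\av{|H_j^{(l)}-H_i^{(l)}|^2}\le\frac{CL}{\rho^{l+2}T}\sum_{i\le p<j}w_p,\qquad\av{|H_j^{(l)}|^2}\le\frac C{\rho^{l+1}T}.
\]
For $l=1,2$ and either sign, the functions $e^{\I lj\omega}\chi_{\pm k}$, $1\le j\le n$, are orthonormal on $\mathbb T_n$.
Lemma \ref{lem:rm} and \eqref{stage} therefore give
\begin{equation}\label{square}
\sum_{j\in I_\rho}\big|\av{\mathrm{Re}\{e^{\I lj\omega}H_j^{(l)}\}\chi_k}\big|^2\le\frac{CL^3}{\rho^{l+1}T},\qquad l=1,2 .
\end{equation}
For $l=2$, the Cauchy--Schwarz inequality and $\sum_{I_\rho}d_j^4\le2\rho$ yield
\begin{equation}\label{second}
\sum_{j\in I_\rho}d_j^2\big|\av{\mathrm{Re}\{e^{2\I j\omega}H_j^{(2)}\}\chi_k}\big|\le\frac{CL^{3/2}}{\rho\sqrt T}.
\end{equation}
For $l=1$, summing \eqref{square} over $\rho$ gives $\sum_{j\le t}|G_j^{T,k}|^2\le CL^3/(\tau^2T)$.
Since $\tau^2T\le n^{10}$, \eqref{first} shows that the first terms in \eqref{taylor} contribute at most $CL^2/(\tau\sqrt T)$ in total.
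Summing \eqref{third} and \eqref{second} over the geometric sequence of $\rho$, we obtain \eqref{goal}.
\end{proof}

\begin{thm}\label{thm:log}
Let $\Gamma\ge1$.
On $\mathcal B\cap\{Q_n>0\}$, outside an event of probability at most $13n^{-5}$, the following holds.
For all functions $\Delta$ and $\epsilon$ on $\mathbb T_n$ with $|\Delta|\le\Gamma L$ and $n^{-\Gamma}\le\epsilon\le1$,
\[
\max_{1\le k\le n}\big|\av{\log(|M_n+\Delta|^2+\epsilon)\chi_k}\big|\le\frac{C_\Gamma L^3}{\sqrt{Q_n}}+2\Big\langle\log\Big(1+\frac{|M_0|^2}{Q_n}\Big)\Big\rangle .
\]
\end{thm}
\begin{proof}
We work on the event of Proposition \ref{prop:heat}, and constants may depend on $\Gamma$.
Put $Q=Q_n\le n$ and $\delta=2K\Gamma L^2\sqrt Q$.
If $\delta>Q$, then $L\le CL^3/\sqrt Q$, and the claim follows from the pointwise bound
$|\log(|M_n+\Delta|^2+\epsilon)|\le CL+\log(1+|M_0|^2/Q)$.
So let $\delta\le Q$.
Then $\sqrt\delta\ge2\Gamma L$, and $(n,\tau)$ is admissible for all $\tau\ge\delta$.

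We first treat a smoothed logarithm.
Let $\ell(y)=\int_0^y(1-e^{-v})v^{-1}dv$.
Then $0\le\ell(y)\le2\log(1+y)$,
\[
\ell(y)=\log y+\gamma+\int_y^\infty\frac{e^{-v}}v\,dv,\qquad\text{and}\qquad\ell(|w|^2/\delta)=\int_\delta^\infty\{\tau^{-1}-\Phi_\tau(w)\}\,d\tau .
\]
Since $\av{\chi_k}=0$,
\[
\av{\ell(|M_n|^2/\delta)\chi_k}=\Big\langle\ell\Big(\frac{|M_0|^2}{\delta+Q}\Big)\chi_k\Big\rangle+\int_\delta^\infty\av{\{\Phi_{\tau+Q}(M_0)-\Phi_\tau(M_n)\}\chi_k}\,d\tau .
\]
By \eqref{heat}, the integral over $[\delta,n^3]$ is at most $CL^3/\sqrt Q$ in modulus.
For $\tau>n^3$, the integrand is $O(n\tau^{-3/2})$, because $|M_n-M_0|\le n$ and $Q\le n$.
This range contributes $O(n^{-1/2})$.
Thus $\av{\ell(|M_n|^2/\delta)\chi_k}$ obeys the asserted bound.

It remains to show that $\av{|R|}\le CL^3/\sqrt Q$ for
\[
R=\log(|M_n+\Delta|^2+\epsilon)-\log\delta+\gamma-\ell(|M_n|^2/\delta).
\]
Where $|M_n|^2<\delta$, we have $|R|\le CL$.
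Elsewhere $|\Delta|\le|M_n|/2$, so that $|R|\le CL/|M_n|+e^{-|M_n|^2/\delta}$.
Hence
\[
|R|\le CLe^{-|M_n|^2/\delta}+CL|M_n|^{-1}1_{\{|M_n|^2\ge\delta\}} .
\]
By \eqref{density}, $\av{e^{-|M_n|^2/\tau}}\le2\tau/Q$ for $\tau\ge\delta$.
The first term therefore has average at most $CL\delta/Q\le CL^3/\sqrt Q$.
Also, the proportion of frequencies with $|M_n|^2\le\tau$ is at most $2e\tau/Q$.
Summing over dyadic $\tau$ between $\delta$ and $Q$ shows that the second term has average at most $CL/\sqrt Q$.
\end{proof}

\subsection{Proofs for Section \ref{sec:general}}\label{subsec:pf2}
We begin with the effect of stopping at time $n$.
Put $g_t(z)=z^ta(z)\sum_{j>n-t}\psi_jz^j$.
Since $X_t=\sum_{j=1}^t\psi_{t-j}(f_j+u_j)$, we have
\begin{equation}\label{factor}
a(z)x(z)=a(z)x^f(z)+\sum_{t=1}^nu_t\{z^t-g_t(z)\},\qquad a(z)x^f(z)=\sum_{t=1}^nf_t\{z^t-g_t(z)\}.
\end{equation}
We claim that, for $|z|=r$,
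\begin{equation}\label{boundary}
|g_t(z)|\le n^{-1/2}\ \text{ under (a)},\qquad|g_t(z)|\le en^{-2}\ \text{ under (b)}.
\end{equation}
Under (a), we use the identity
\[
a(z)\sum_{j>h}\psi_jz^j=1-a(z)\sum_{j\le h}\psi_jz^j=\sum_{j\le h}\sum_{i>h-j}\psi_j\alpha_iz^{i+j}.
\]
Let $\psi_j^+\ge|\psi_j|$ be the sequence obtained by replacing each $\alpha_i$ with $|\alpha_i|$.
The same identity for these coefficients at $z=1$ gives $\sum_{j\le h}\sum_{i>h-j}\psi_j^+|\alpha_i|\le1$.
Taking $h=n-t$, we obtain $|g_t(z)|\le r^{n+1}\le n^{-1/2}$.
Under (b), Cauchy's estimate gives $|\psi_j|\le n^Ae^{j/n}$.
Hence $|g_t(z)|\le n^{2A}\sum_{i>n}(e^{1/n}r)^i\le en^{2A+1-B}$, which proves \eqref{boundary}.

Next, write $-\log a(z)=\sum_{j\ge1}c_jz^j$, so that $\bc(\bt_0)=(r^kc_k)_{k\le n}$.
By \eqref{polybound}, $|c_j|\le2ALe^{j/n}$.
For $1\le k\le n$, the average $\av{-\log|a(z)|^2\chi_k}$ is the sum of $r^kc_k$ and the terms $r^jc_j$ with $j=4ni\pm k$, $i\ge1$.
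The latter add up to $O(Ln^{-3B})$.
Therefore, uniformly in $k\le n$,
\begin{equation}\label{reduce}
\hat c_k-r^kc_k=\big\langle\log\big(|a(z)x(z)|^2+n^{-2A}|a(z)|^2\big)\chi_k\big\rangle+O(1/n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cep}]
Put
\[
d_t=\frac{r^tu_t}b,\quad M_0=\frac{a(z)x^f(z)}b,\quad\Delta=-\frac1b\sum_{t=1}^nu_tg_t(z),\quad\epsilon=\frac{n^{-2A}|a(z)|^2}{b^2}\in[n^{-6A},1].
\]
On $\mathcal E(b,m)$, the event $\mathcal B$ holds, $m\le Q_n\le n$, and $\sigma_t\le b$.
By \eqref{boundary} and Lemma \ref{lem:mart}-(i), we also have $|\Delta|\le C\sqrt L$ on all of $\mathbb T_n$, outside an event of probability at most $4n^{-9}$.
By \eqref{factor} and $\av{\chi_k}=0$, the average in \eqref{reduce} equals $\av{\log(|M_n+\Delta|^2+\epsilon)\chi_k}$.
The claim follows from Theorem \ref{thm:log}, since $13n^{-5}+4n^{-9}\le n^{-4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:input}]
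The first claim follows from $1+|v+w|^2\le(1+|v|^2)^2(1+|w|^2)^2$.
By \eqref{factor}, \eqref{boundary} and Parseval's identity,
$\av{|ax^f|^2}^{1/2}\le\|f\|_2+n^{-1/2}\|f\|_1\le2\|f\|_2$, which gives the second.

The differences $x_t^f-x_{t-1}^f$ solve the noiseless equation with input $f_t-f_{t-1}$.
Hence
\[
(1-z)a(z)x^f(z)=\sum_{t=1}^n(f_t-f_{t-1})\{z^t-g_t(z)\}-a(z)x_n^fz^{n+1}.
\]
Write the last bound of the lemma as $4y$.
The identity shows that $|ax^f|/(b\sqrt m)\le y/|1-z|$.
Since $|1-z|\ge|\omega|/\pi$, the non-zero frequencies contribute at most
$\pi^{-1}\int_0^\infty\log(1+\pi^2y^2/\omega^2)\,d\omega=\pi y$ to $D(f)$.
The frequency zero contributes at most $(4n)^{-1}\log(1+n^2y^2)\le y/4$.
\end{proof}

\subsection{Proofs for Section \ref{sec:inar}}\label{subsec:pf3}
\begin{proof}[Proof of Proposition \ref{prop:inar}]
Constants depend only on $\kappa$, and $n$ is large.
The sequence $\{\psi_j\}$ is the renewal sequence of the possibly defective law $\{\alpha_j\}$.
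Hence $0\le\psi_j\le1$, and the renewal function $U(k)=\sum_{j<k}\psi_j$ satisfies $1\le U(k)\le k$ and $U(k+l)\le U(k)+U(l)$.
Put $U=U(n)$.
The noiseless response to the past lies in $[0,\kappa L]$, by induction on $t$ and (i), (iv).
Therefore
\begin{equation}\label{nu}
\nu_t=x_t^f+\sum_{j=1}^{t-1}\psi_{t-j}u_j,\qquad U(t)/\kappa\le x_t^f\le\kappa U+\kappa L .
\end{equation}
By (iii) and Markov's inequality, for deterministic $|v_j|\le1$ and $0<y\le1/\kappa$, we have
\begin{equation}\label{bern}
\Big|\sum_{j=1}^nv_ju_j\Big|\le\kappa y\sum_{j=1}^nv_j^2\nu_j+\frac{4L}y
\end{equation}
with probability at least $1-2n^{-4}$.
We use this bound $2n+1$ times.

\emph{Upper bounds.}
For each $t$, take $v_j=\psi_{t-j}1_{\{j<t\}}$ and $y=1/(2\kappa U)$.
Since $\sum_jv_j^2\le U$, \eqref{nu} gives $\nu_t\le10\kappa UL+\frac12\max_j\nu_j$.
Thus $\max_t\nu_t\le20\kappa UL$.
Next, take $v_j=1_{\{j=t\}}$ and $y=1/(\kappa\sqrt U)$ to obtain $|u_t|\le24\kappa\sqrt UL$.
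Finally, (iii) with $y=(\kappa^3\nu_t)^{-1/2}\le1/\kappa$ gives
\[
\E[u_t^4|\F_{t-1}]\le24y^{-4}\E[\cosh(yu_t)|\F_{t-1}]\le24e\kappa^6\nu_t^2\le480e\kappa^8UL\sigma_t^2 .
\]
So the first two conditions in $\mathcal E(b,m)$ hold with $b=40\kappa^4\sqrt UL\le n^2$.

\emph{Lower bound.}
Let $h=\lfloor n/L\rfloor$ and $V=\sum_{t\le h}\nu_t$.
By subadditivity, $\sum_{t\le h}U(t)\ge hU(h)/2$ and $U\le3LU(h)$.
Sum \eqref{nu} over $t\le h$, and apply \eqref{bern} with $v_j=1_{\{j\le h\}}\{U(h-j+1)-1\}/U(h)$ and $y=16\kappa L/h$.
This gives
\[
V\ge\frac{hU(h)}{2\kappa}-U(h)\Big(\frac{16\kappa^2LV}h+\frac h{4\kappa}\Big)\ge\frac{hU(h)}{4\kappa}-16\kappa^2LV .
\]
Hence $V\ge chU(h)/L\ge cnU/L^3$.
By Lemma \ref{lem:mart}-(ii) with $d_t=u_t/b$,
\[
V/\kappa\le\sum_{t\le h}\sigma_t^2\le C\sum_{t\le h}u_t^2+CUL^3 .
\]
Since $r^{2t}\ge e^{-1}$ for $t\le h$, we conclude that $\sum_tr^{2t}u_t^2\ge cnU/L^3\ge cb^2n/L^5$.
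The total exceptional probability is at most $(4n+2)n^{-4}+n^{-10}\le5n^{-3}$.

\emph{The input.}
We have $|x_n^\mu|\le\kappa U\le\kappa\sqrt{nU}$ and $|a|\le2$.
Lemma \ref{lem:input} gives $D(\mu)\le24\kappa\sqrt U/(b\sqrt m)\le1/\sqrt m$.
By (iv), $\sum_t\pi_t^2\le\kappa^2L^2\sqrt n$, so that $D(\pi)\le\sqrt n/m$.
Thus $D(f)\le CL^5/\sqrt n$.
Finally, these bounds show that $D(f)\le\sqrt n/m$ for large $n$, since $b^2\ge1600\kappa^2L^2$ in fact gives $D(\pi)\le\sqrt n/(400m)$, while $1/\sqrt m=o(\sqrt n/m)$.
\end{proof}

\subsection{Proofs for Section \ref{sec:gauss}}\label{subsec:pf4}
\begin{proof}[Proof of Theorem \ref{thm:clt}]
Put $\varepsilon=1-r\sim BL/n$ and $\bm\eta=\hat\bc-\bc(\bt_0)$.
It suffices to show that
\begin{equation}\label{etaclt}
\varepsilon^{-1/2}(\eta_1,\ldots,\eta_k)\to^d\mathcal N_k\big(\bm0,4(1-\log2)\bm I_k\big).
\end{equation}
Indeed, put $v_n^2=1+\sum_{j<k}\theta_{0j}^2$.
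Then \eqref{plugin} and \eqref{etaclt} give
$\bar\theta_k-\theta_{0k}=\eta_k-\sum_{j<k}\theta_{0j}\eta_{k-j}+O_p(\varepsilon v_n)$,
and $\bar\theta_j-\theta_{0j}=O_p(\sqrt\varepsilon v_n)$ for $j<k$.
Since $r^k\to1$, the theorem follows.

Fix a unit vector $\bm y\in\mathbb R^k$, and let $\varphi(\omega)=\sum_{j\le k}y_j\cos j\omega$.
Put $u(z)=\sum_{t\le n}u_tz^t$, $Z_\omega=u(z)/(\E|u(z)|^2)^{1/2}$ and
$R(\omega)=\sum_{t\le n}r^{2t}e^{\I t\omega}/\sum_{t\le n}r^{2t}$.
Then $\E[Z_\omega\bar Z_{\omega'}]=R(\omega-\omega')$ and $\E[Z_\omega Z_{\omega'}]=R(\omega+\omega')$.
Summing the geometric series, we find that $|R(2\varepsilon x)|^2\to(1+x^2)^{-1}$ locally uniformly, and that, for $|\omega|\le\pi$,
\[
|R(\omega)|\le C\varrho(\omega),\qquad\varrho(\omega):=\min\{1,\varepsilon/|\omega|\},\qquad\av\varrho=O(\varepsilon L),\qquad\av{\varrho^2}=O(\varepsilon).
\]

\emph{Reduction to a pivot.}
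We start from \eqref{reduce} and \eqref{factor}, and subtract the constant $\log\E|u(z)|^2-\gamma$ from the logarithm.
By \eqref{boundary}, with probability tending to one, $|\sum_tu_tg_t(z)|\le n^{-1/2}$ and the logarithm is $O(L)$, both uniformly in $\omega$.
The frequencies with $|R(2\omega)|>1/2$ have proportion $O(\varepsilon)$, so removing them costs $O(\varepsilon L)$.
At the other frequencies, $u(z)$ has a density bounded by $C\varepsilon$.
Replacing the logarithm in \eqref{reduce} by $\log|u(z)|^2$ changes it by at most
\[
C\big(n^{-1/2}|u(z)|^{-1}+|u(z)|^{-2}\big)1_{\{|u(z)|\ge1\}}+C\big(L+|\log|u(z)||\big)1_{\{|u(z)|<1\}},
\]
whose expectation is $O(\varepsilon L)$.
Regard $Z_\omega$ as a vector in $\mathbb R^2$, and put $\zeta_\omega=\{2\,\mathrm{Cov}(Z_\omega)\}^{-1/2}Z_\omega$.
This is a standard complex Gaussian variable, and $|\log|Z_\omega|^2-\log|\zeta_\omega|^2|\le2|R(2\omega)|$, which has average $O(\varepsilon L)$.

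Let $\mathbb G$ be the set of retained frequencies in $(0,\pi)$.
We use the symmetry in $\omega$ and the Laguerre expansion $\log x+\gamma=-\sum_{q\ge1}\mathcal L_q(x)/q$ in $L^2(e^{-x}dx)$.
This gives
\[
\varepsilon^{-1/2}\sum_{j\le k}y_j\eta_j=-\sum_{q\ge1}\frac{S_q}q+o_p(1),\qquad S_q=\frac1{2n\sqrt\varepsilon}\sum_{\omega\in\mathbb G}\varphi(\omega)\mathcal L_q(|\zeta_\omega|^2).
\]
The law of the sequence $\{S_q\}$ does not involve $a$.

\emph{The limit.}
We follow the diagram method used by \citet{st} for complex Gaussian analytic functions.
The variable $S_q$ lies in the Wiener chaos of order $2q$, so the $S_q$ are centered and orthogonal.
For $\omega,\omega'\in\mathbb G$, the distance from $\omega+\omega'$ to $2\pi\mathbb Z$ is at least $|\omega-\omega'|$.
The largest canonical correlation of $\zeta_\omega$ and $\zeta_{\omega'}$ is therefore at most $C\varrho(\omega-\omega')$.
It follows that, uniformly in $q$,
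\[
|\E[\mathcal L_q(|\zeta_\omega|^2)\mathcal L_q(|\zeta_{\omega'}|^2)]|\le C\varrho(\omega-\omega')^2,\qquad\E S_q^2\le C .
\]
For jointly circular standard Gaussian variables, this expectation equals $|\E[\zeta\bar\zeta']|^{2q}$.
Hence it converges to $(1+x^2)^{-q}$ for $\omega'=\omega+2\varepsilon x$, locally uniformly in $\omega\in(0,\pi)$ and $x\in\mathbb R$.
Since $n\varepsilon\to\infty$, dominated convergence of Riemann sums yields
\[
\E S_q^2\to\frac2\pi\int_0^\pi\varphi^2\,d\omega\cdot\frac1\pi\int_{\mathbb R}\frac{dx}{(1+x^2)^q}=\binom{2q-2}{q-1}4^{1-q}=:i_q .
\]

By the diagram formula, a joint cumulant of $j$ variables $\mathcal L_{q_i}(|\zeta_{\omega_i}|^2)$ is a finite sum over connected diagrams.
Each term is bounded by a constant times the product of $\varrho(\omega_i-\omega_{i'})$ over the edges of a spanning tree.
The $j$th cumulant of a fixed finite linear combination of the $S_q$ is thus $O(\varepsilon^{-j/2}(\varepsilon L)^{j-1})$, which tends to zero for $j\ge3$.
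The part of the series with $q>q_0$ has variance at most $C/q_0$.
Hence $\sum_qS_q/q$ is asymptotically normal.
Since $\sum_qi_qx^{q-1}=(1-x)^{-1/2}$, the limiting variance is
\[
\sum_{q\ge1}\frac{i_q}{q^2}=\int_0^1\frac{-\log x}{\sqrt{1-x}}\,dx=4(1-\log2).
\]
The Cram\'er--Wold device gives \eqref{etaclt}.
\end{proof}

\end{document}
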